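# Diffusion Flow Matching at vanishing noise: half a derivative of the coupling is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion Flow Matching (DFM) joins two distributions by Brownian bridges whose endpoints follow a coupling $\pi$, and samples with the Markovian projection of this mixture. Deterministic Flow Matching is usually regarded as its zero-noise limit. We determine how much regularity of $\pi$ guarantees this. If the density of $\pi$ has half a derivative in a weighted $L^2$ space, DFM converges to a unique deterministic flow. The exponent $1/2$ is sharp in every dimension $d\ge2$. For $d\ge3$ we construct a coupling of two standard Gaussians, with a positive density that is Hölder continuous of every order below $1/2$, for which the output given the initial point stays random as the noise vanishes. In dimension one, no regularity is needed.

## 1 Introduction

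Flow Matching [1, 2, 3] transports a base distribution $\mu$ to a target $\nu^\star$. One draws endpoints from a coupling $\pi$, joins them by a segment, and regresses the velocity of the segment on its current position. Samples are produced by solving the resulting ODE, so the output is meant to be a function of the initial point.

Diffusion Flow Matching replaces the segments by Brownian bridges and the ODE by an SDE [4, 5]. Gentiloni Silveri, Conforti and Durmus [5] bound its error in Kullback–Leibler divergence. A distinctive feature of their analysis is an assumption on the *coupling*: its density must have one derivative, in the form of an integrable score. They also allow any time horizon, which after rescaling time is a noise level $\kappa$.

We keep the coupling fixed and let $\kappa\to0$. The one-time marginals then converge to those of Flow Matching. Does the sampler converge too? In particular, do two runs from the same initial point give the same output in the limit, and how much regularity of the coupling does this take?

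**Our contribution.** Theorem 1 shows that half a derivative suffices, with no lower bound on any density. It also covers the couplings considered in [5]. Theorem 2, our main result, shows that no smaller exponent suffices when $d\ge2$. For $d\ge3$ the failure occurs even with standard Gaussian marginals and Hölder regularity. Proposition 3 identifies the limit on the line for every coupling without atoms. To our knowledge, this threshold has not been studied before.

**Notation.** We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms, $(e_l)$ for the canonical basis, and $\langle v\rangle=(1+|v|^2)^{1/2}$. The density of $\mathrm N(0,\sigma^2\mathrm{Id})$ is $\gamma_\sigma$. The Sobolev and Hölder spaces are $H^s$ and $C^s$, and $\mathbb W=C([0,1],\mathbb R^d)$. The $l$-th coordinate of a process $X$ is $X^{(l)}$. Fourier transforms are normalized by $w(s)=\int\hat w(\theta)e^{\mathrm i\theta\cdot s}d\theta$. The constant $C$ may change from line to line.

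## 2 Diffusion Flow Matching with small noise

### 2.1 The interpolated process

Let $\pi(dx,dy)$ be a coupling of $\mu$ and $\nu^\star$. We always assume the following.

**H1.** The distributions $\mu$ and $\nu^\star$ have finite second moments.

Let $(I_0,I_1)\sim\pi$, and put $V=I_1-I_0$ and $I_t=I_0+tV$ for $t\in\mathbb R$. The marginal law, the momentum and the Flow Matching velocity are
$$\rho_t=\mathrm{Law}(I_t),\qquad j_t(dx)=\mathbb E[V\mathbf 1_{I_t\in dx}],\qquad u_t(x)=\mathbb E[V\mid I_t=x].$$

When $\pi$ has a density, we express it as a function $f(m,v)$ of the midpoint $m=(x+y)/2$ and the velocity $v=y-x$. Throughout, $\tau=t-1/2$. Then
$$\rho_t=\mathcal A_tf,\qquad j_t=\mathcal A_t(vf),\qquad\text{where}\quad \mathcal A_tg(x)=\int g(x-\tau v,v)\,dv.\tag{1}$$

At noise level $\kappa>0$, the Brownian bridge from $I_0$ to $I_1$ is distributed at time $t$ as
$$I^\kappa_t=I_t+\sigma_tZ,\qquad\sigma_t^2=2\kappa t(1-t),$$
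where $Z$ is an independent standard Gaussian. The density of $I_t^\kappa$ is $p^\kappa_t=\rho_t*\gamma_{\sigma_t}$.

### 2.2 Markovian projection and Flow Matching

The mimicking drift is $\beta^\kappa_t(x)=\mathbb E[(I_1-x)/(1-t)\mid I^\kappa_t=x]$. Equivalently,
$$\beta^\kappa_t(x)=\mathbb E\Big[V-\frac{\sigma_tZ}{1-t}\,\Big|\,I_t^\kappa=x\Big]=\frac{j_t*\gamma_{\sigma_t}+2\kappa t\,\nabla p^\kappa_t}{p_t^\kappa}(x).\tag{2}$$
The Markovian projection is the solution of
$$dX^\kappa_t=\beta^\kappa_t(X^\kappa_t)\,dt+\sqrt{2\kappa}\,dB_t$$
with $\mathrm{Law}(X^\kappa_t)=\mathrm{Law}(I^\kappa_t)$ for all $t\in[0,1]$; see [5, Theorem 1].

Under H1 it exists by the superposition principle [6, Theorem 2.5]. Indeed, $p^\kappa$ solves the associated Fokker–Planck equation and $\iint|\beta^\kappa|p^\kappa<\infty$. The drift is locally Lipschitz in $x$ on $(0,1)\times\mathbb R^d$, so the process is unique in law and Markov.

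Its deterministic counterpart is the ODE
$$\dot x_t=u_t(x_t).\tag{3}$$
We measure the randomness of the sampler by
$$\mathcal V_\kappa(\pi)=\mathbb E\big|X_1^\kappa-\mathbb E[X_1^\kappa\mid X_0^\kappa]\big|^2.$$
Two independent runs from a common initial point, drawn from $\mu$, differ by $2\mathcal V_\kappa(\pi)$ in mean square.

## 3 Main results

### 3.1 Convergence and its failure

We use two regularity conditions. The first depends on a parameter $s>0$.

**H2($s$).** The coupling has a density, and $\int\langle v\rangle^{d+4}\,\|f(\cdot,v)\|_{H^s(\mathbb R^d)}^2\,dv<\infty$.

**H3.** In the sense of distributions, $\nabla_x\pi=\mathsf s\,\pi$ for a vector field $\mathsf s$ with $\int\langle y-x\rangle^2|\mathsf s|\,d\pi<\infty$.

**Remark 1.** H2($1/2$) holds for every compactly supported density that belongs to $H^{1/2}(\mathbb R^{2d})$, or to $C^s$ for some $s>1/2$. By the Cauchy–Schwarz inequality, H3 holds under the hypotheses of either Theorem 2 or Theorem 3 of [5].

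**Theorem 1.** *Assume H1, and either H2($1/2$) or H3. There is a measurable map $\Phi:\mathbb R^d\to\mathbb W$, unique up to $\mu$-null sets, such that $t\mapsto\Phi_t(x)$ solves (3) from $x$ for $\mu$-almost every $x$, and $(\Phi_t)_\#\mu=\rho_t$ for all $t\in[0,1]$. As $\kappa\to0$,*
$$\sup_{t\in[0,1]}|X^\kappa_t-\Phi_t(X^\kappa_0)|\to0\ \text{ in probability},\qquad\mathcal V_\kappa(\pi)\to0.$$

**Theorem 2.** *Let $d\ge2$. There is a coupling $\pi$ that satisfies H1, satisfies H2($s$) for every $s<1/2$, and has*
$$\liminf_{\kappa\to0}\mathcal V_\kappa(\pi)>0.\tag{4}$$
*If $d\ge3$, it can be chosen so that in addition:*

1. *$\mu=\nu^\star=\mathrm N(0,\mathrm{Id})$;*
2. *its density is positive and belongs to $C^s(\mathbb R^{2d})$ for every $s<1/2$;*
3. *for all $t$ and $\kappa$, it has the same marginals $p^\kappa_t$ as a coupling $\pi^0$ with a positive Schwartz density.*

**Remark 2.** By (4), no sequence of noise levels tending to zero makes the output a function of the initial point. Theorem 1 applies to $\pi^0$, so the failure cannot be detected from the marginals or their scores.

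**Proposition 3.** *Let $d=1$, assume H1, and suppose that $\pi$ has no atoms. Then $X^\kappa$ converges in law in $\mathbb W$ to the quantile process $(F_t^{-1}(\mathsf U))_{t\in[0,1]}$. Here $F_t$ is the distribution function of $\rho_t$, and $\mathsf U$ is uniform on $(0,1)$.*

**Remark 3.** The limit need not be Markov. If $I_1=-I_0$ is standard Gaussian, all segments meet at time $1/2$, and (3) does not determine how to continue (compare [7]). Proposition 3 selects $X_t=|1-2t|X_0$, which remembers its starting point through the collapse.

### 3.2 Related works and comparison with existing literature

*Generative models.* The guarantees in [5, 8, 9, 10] concern a fixed positive noise level. Flow Matching is presented as the noiseless version of bridge matching in [4]. Hertrich, Chambolle and Delon [7] study the relation between (3) and optimal transport. The zero-noise limit of Schrödinger bridges is optimal transport [11], but there the coupling varies with $\kappa$. None of these works gives a regularity threshold for a fixed coupling.

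*Rough transport.* Theorem 1 combines three known tools: velocity averaging [12], the commutator lemma of DiPerna and Lions [13], and the superposition arguments of Ambrosio [14] (see also [15, Section 8.2]). Its new point is that averaging supplies exactly the half derivative that the commutator lemma lacks.

Randomness that survives the zero-noise limit is called spontaneous stochasticity [16]. Drivas, Elgindi, Iyer and Jeong [17] obtained the closely related anomalous dissipation from a cascade of alternating shears; see also [18, 19]. We borrow this mechanism. Our derivative estimates are of the kind used for standard maps with growing coefficients [20].

In those works the velocity field is chosen freely. Here it must be the mean velocity of a positive measure on straight lines, and the drift (2) changes with $\kappa$. The main task in Theorem 2 is to meet these constraints at the cost of only half a derivative.

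### 3.3 The proposed methodology

By (1), $\rho$ and $j$ are velocity averages of a solution of the free transport equation. They are therefore half a derivative smoother than $f$. We apply the commutator lemma to the divergence-free space-time field $(\rho,j)$, which avoids dividing by $\rho$.

For Theorem 2, a particle meets shears of wavelength $1/n!$, in order from fine to coarse. The convolution in (2) erases those much finer than $\sqrt\kappa$. The remaining ones amplify a displacement of size $\sqrt\kappa$ to a size independent of $\kappa$.

Three devices realize these shears by a coupling of Gaussians.

- John's ultrahyperbolic operator [21] gives perturbations of $f$ that change $j_t$ and leave every $\rho_t$ unchanged.
- A chirp in the third coordinate spreads each shear over many directions of lines. This yields the exponent $1/2$ in the Hölder scale.
- With Gaussian marginals, $\hat j_t(\xi)$ is analytic in $t$, so a shear cannot be switched off everywhere at once. We switch it on and off along a moving front.

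## 4 Conclusion

Half a derivative of the coupling guarantees that DFM becomes deterministic Flow Matching at vanishing noise, and for $d\ge2$ no smaller exponent does. We obtain no rate in Theorem 1, and we have not tried to make the lower limit in (4) large. We do not know whether (4) can hold for an independent coupling of two bounded densities, or with Gaussian marginals and a $C^{s}$ density, $s$ close to $1/2$, when $d=2$.

## Appendix A. Postponed proofs

### A.1 Preliminary results

Let $\mathcal S$ be the set of probability measures on $\mathbb W$ that have marginals $(\rho_t)_{t\in[0,1]}$ and are concentrated on absolutely continuous solutions of (3). It does not depend on the Borel version chosen for $u$.

**Lemma 1.** *Under H1, the laws of $X^\kappa$ are tight as $\kappa\to0$, and every limit point belongs to $\mathcal S$.*

*Proof.* Put $u^\kappa_t(x)=\mathbb E[V\mid I^\kappa_t=x]$. By (2),
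$$X^\kappa_t=X^\kappa_0+\int_0^tu^\kappa_s(X^\kappa_s)\,ds+R_t,\qquad\mathbb E\sup_t|R_t|\le C\sqrt{d\kappa}.$$
Since $\mathbb E\int_0^1|u_t^\kappa(X^\kappa_t)|^2dt\le\mathbb E|V|^2$, tightness follows. Any limit point $P$ has marginals $\rho_t$.

For a vector field $\tilde u$, set
$$\Lambda_{\tilde u}(\omega)=1\wedge\sup_t\Big|\omega_t-\omega_0-\int_0^t\tilde u_s(\omega_s)\,ds\Big|.$$
If $\tilde u$ is continuous with compact support, then $\Lambda_{\tilde u}$ is continuous on $\mathbb W$. Also $u_t^\kappa(I_t^\kappa)=\mathbb E[u_t(I_t)\mid I^\kappa_t]$, so Jensen's inequality gives
$$\mathbb E_P\Lambda_{\tilde u}\le\lim_{\kappa\to0}\int_0^1\mathbb E|u_t(I_t)-\tilde u_t(I_t^\kappa)|\,dt=\|u-\tilde u\|_{L^1(\rho_tdt)}.$$
Hence $\mathbb E_P\Lambda_u\le2\|u-\tilde u\|_{L^1(\rho_tdt)}$, which can be made arbitrarily small. ∎

**Lemma 2.** *Under the assumptions of Theorem 1, the field $J=(\rho,j)$ belongs to $W^{1,1}_{\rm loc}((-1,1)\times\mathbb R^d)$, and $\operatorname{div}_{t,x}J=0$.*

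*Proof.* For a polynomial $q$ of degree at most two, let $\rho^q_t(dx)=\mathbb E[q(V)\mathbf 1_{I_t\in dx}]$. If $q$ has degree at most one, then $\partial_t\rho^q=-\sum_l\partial_{x_l}\rho^{v_lq}$. Taking $q=1$ gives the divergence identity. It remains to show that every $\nabla_x\rho^q$ is locally integrable.

Assume H2($1/2$). We recall the averaging argument of [12]. The spatial Fourier transform is
$$\widehat{\rho^q_t}(\xi)=\int e^{-\mathrm i\tau v\cdot\xi}q(v)\hat f(\xi,v)\,dv.$$
Split $v$ into components $v_\parallel$ and $v_\perp$, parallel and orthogonal to $\xi$. Plancherel's identity in $t$ and the Cauchy–Schwarz inequality in $v_\perp\in\mathbb R^{d-1}$ give
$$\int_{\mathbb R}|\widehat{\rho^q_t}(\xi)|^2dt=\frac{2\pi}{|\xi|}\int\Big|\int q\hat f\,dv_\perp\Big|^2dv_\parallel\le\frac C{|\xi|}\int\langle v\rangle^{d+4}|\hat f(\xi,v)|^2dv.$$
Multiplying by $|\xi|^2$ and integrating shows that $\nabla_x\rho^q\in L^2(\mathbb R^{1+d})$.

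Assume H3 instead. For $t<1$ and a test function $\phi$, integration by parts in the initial point gives
$$(1-t)\,\mathbb E[q(V)\nabla\phi(I_t)]=\mathbb E\big[\big(\nabla q(V)-q(V)\,\mathsf s(I_0,I_1)\big)\phi(I_t)\big].$$
Thus $\nabla\rho^q_t$ is a measure of total variation at most $C/(1-t)$, absolutely continuous with respect to $\rho_t$. The case $q=1$ shows that $\rho_t$ has a density, and the claim follows. ∎

### A.2 Proof of Theorem 1

Let $P\in\mathcal S$, with canonical process $X$. We first show that for every bounded measurable $h:\mathbb W\to\mathbb R$,
$$\mathbb E_P[h\mid X_0]=0\quad\Longrightarrow\quad\mathbb E_P[h\mid X_t]=0\ \text{ for all }t\in[0,1].\tag{5}$$

Let $\vartheta(t,x)$ be a bounded, jointly measurable version of $\mathbb E_P[h\mid X_t=x]$, extended by zero for $t<0$. For $\phi\in C_c^\infty((-1,1)\times\mathbb R^d)$,
$$\iint\vartheta\,J\cdot\nabla_{t,x}\phi=\mathbb E_P\Big[h\int_0^1\frac d{dt}\phi(t,X_t)\,dt\Big]=-\mathbb E_P[h\,\phi(0,X_0)]=0.$$
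So $\operatorname{div}(\vartheta J)=0$.

The commutator lemma [13, Lemma II.1] states that if $J\in W^{1,1}_{\rm loc}$ is divergence free, $\vartheta$ is bounded and $(\eta_\delta)$ is a standard mollifier, then
$$J\cdot\nabla(\vartheta*\eta_\delta)-\operatorname{div}(\vartheta J)*\eta_\delta\to0\quad\text{in }L^1_{\rm loc}.$$
It applies by Lemma 2. Multiplying by $2\vartheta*\eta_\delta$ and passing to the limit gives $\operatorname{div}(\vartheta^2J)=0$.

Since $J$ is integrable, a spatial cutoff shows that $t\mapsto\int\vartheta^2\rho_t$ is almost everywhere constant. It vanishes for $t<0$, hence for almost every $t$. The map $t\mapsto\mathbb E_P[h\phi(X_t)]$ is continuous for bounded continuous $\phi$, so (5) follows.

Now let $A=\{X_t\in\mathsf A\}$ for a Borel set $\mathsf A$, and take $h=\mathbf 1_A-P(A\mid X_0)$. By (5), $\mathbb E_Ph^2=\mathbb E_P[h\mathbf 1_A]=0$. Therefore, under every $P\in\mathcal S$, the path is a measurable function of $X_0$.

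The set $\mathcal S$ is nonempty by Lemma 1, and it is convex. Applying the last conclusion to the average of two elements shows that they coincide. So $\mathcal S=\{\Phi_\#\mu\}$ for a $\mu$-almost everywhere unique $\Phi$, and $X^\kappa$ converges in law to $\Phi_\#\mu$.

The law of $X^\kappa_0$ is always $\mu$. Approximating $\Phi$ in $\mu$-probability by continuous maps therefore gives the stated convergence in probability. Both $X_1^\kappa$ and $\Phi_1(X_0^\kappa)$ have law $\nu^\star$, so uniform integrability yields
$$\mathcal V_\kappa(\pi)\le\mathbb E|X_1^\kappa-\Phi_1(X_0^\kappa)|^2\to0.\qquad∎$$

### A.3 A cascade of shears

Fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Fix also a smooth probability density $b$ supported in $[3,4]$. Set
$$k_n=n!,\qquad T_n=\frac1{7n(n+1)},\qquad w_n(s)=\frac1{T_n}\,b\Big(\frac{s-1/(n+1)}{T_n}\Big).$$
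The probability density $w_n$ is supported in $(\frac1{n+1},\frac1n)$, at distance at least $3T_n$ from both ends.

Define the chirp $Q_n$ by
$$\hat Q_n(\eta)=(2\pi k_n)^{-1/2}\chi(2\eta/k_n)\,e^{-\mathrm i\eta^2/(2k_n)}.$$
Completing the square shows that $e^{-\mathrm ik_nz^2/2}Q_n(z)$ is the image of $\chi(2\,\cdot)$ under the Fourier multiplier $e^{-\mathrm i\pi/4}e^{\mathrm i\theta^2/(2k_n)}$. Together with Bernstein's inequality, this gives, uniformly in $z$,
$$|Q_n(z)|=\chi(2z)+O(1/k_n),\qquad|Q_n'(z)|\le Ck_n.\tag{6}$$

Let $\alpha(n)\in\{1,2\}$ have the parity of $n$. For $x\in\mathbb R^3$, define
$$U_n(t,x)=\frac{n^6}{k_n}\,w_n(\tau-x_3)\,\operatorname{Im}\big[Q_n(x_3)e^{\mathrm ik_nx_{\alpha(n+1)}}\big]\,e_{\alpha(n)},\qquad U=\sum_{n\ge n_0}U_n.\tag{7}$$
In dimension two we use the same formula with $Q_n=1$, and all third coordinates, including those of the noises, are set to zero. In both cases
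$$\|U_n\|_\infty\le A_n:=n^6k_n^{-1}\|w_n\|_\infty\|Q_n\|_\infty\le Cn^8/k_n.$$

**Lemma 3.** *Let $d\in\{2,3\}$ and $0<a\le1/4$. Let $u^0$ be a smooth vector field on $[0,1]\times\mathbb R^d$ with $u^0_t(0)=0$. If $n_0$ is large enough, depending only on $a$ and $u^0$, then (4) holds for every coupling that satisfies H1 and the following conditions:*

- *(a) $\rho$ and $j$ are bounded functions on $[0,1]\times\mathbb R^d$;*
- *(b) $\rho=\rho_*$ and $j=\rho_*U$ for $|\tau|\le a$ and $|x|_\infty\le a$, where $\rho_*>0$ is a constant;*
- *(c) $u=u^0$ for $a\le\tau\le1/2$ and $|x|_\infty\le a/2$.*

*Proof.* Put $t_0=\frac12-a$, $t_1=\frac12-\frac a2$ and $t_2=\frac12+a$. Let $\log L$ be a spatial Lipschitz constant of $u^0$ on $[0,1]\times[-a,a]^d$. Set $r=a/(10L)$ and $\mathsf B=[-r,r]^d$.

By Gronwall's lemma, integral curves of $u^0$ that start in $2\mathsf B$ at time $t_2$ stay in $\{|x|<a/2\}$. Their position $\Psi(x)$ at time one satisfies
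$$|\Psi(x)-\Psi(x')|\ge|x-x'|/L.\tag{8}$$

Take $n_0\ge\max(80,1/r)$ so large that $\sum_{n\ge n_0}A_n\le r/2$, and that $3/4\le|Q_n|\le3/2$ on $[-\frac12,\frac12]$ for $n\ge n_0$. One further condition appears in Step 3. All $o(1)$ terms refer to $\kappa\to0$ with $n_0$ fixed.

*Step 1: reduction to finitely many shears.* Let $N$ be the largest integer with $\kappa Nk_N^2\le1$. Then $N\to\infty$, and
$$k_N\sqrt\kappa\le N^{-1/2},\qquad\kappa k_n^2\ge n\ \ (n\ge N+2),\qquad\kappa^{1/4}/T_{N+1}^2\to0.\tag{9}$$
With $Z$ a scalar standard Gaussian, define
$$R_n(t,z)=e^{-k_n^2\sigma_t^2/2}\,\mathbb E\big[\mathbf 1_{|\sigma_tZ|\le\kappa^{1/4}}\,w_n(\tau-z-\sigma_tZ)\,Q_n(z+\sigma_tZ)\big],$$
$$\bar\beta_t(x)=\sum_{n=n_0}^{N+1}\frac{n^6}{k_n}\operatorname{Im}\big[R_n(t,x_3)e^{\mathrm ik_nx_{\alpha(n+1)}}\big]e_{\alpha(n)}.$$
Without the indicator, the $n$-th term would be $U_n(t,\cdot)*\gamma_{\sigma_t}$.

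On $[t_0,t_2]$ we have $\kappa/4\le\sigma_t^2\le\kappa/2$. Use (2), (a), (b) and Gaussian tail bounds. For these times and $|x|_\infty\le a/2$,
$$|\beta^\kappa-\bar\beta|\le O(\kappa)+\sum_{n\ge N+2}A_ne^{-\kappa k_n^2/8}\le O(\kappa)+C\sqrt\kappa\sum_{n\ge N+2}n^8e^{-n/8}=o(\sqrt\kappa).$$

Let $\bar X$ solve $d\bar X_t=\bar\beta_t(\bar X_t)dt+\sqrt{2\kappa}\,dB_t$ from $\bar X_{t_0}=x\in\mathsf B$. Since $|\bar\beta|\le r/2$, it stays in $2\mathsf B$ with probability $1-o(1)$.

Start $X^\kappa$ from the same point at time $t_0$, and stop both processes when they leave $(-a/2,a/2)^d$. By Girsanov's theorem, the KL divergence between the stopped laws on $[t_0,t_2]$ is at most $o(\kappa)/(4\kappa)$. By Pinsker's inequality, the laws of $X^\kappa_{t_2}$ and $\bar X_{t_2}$ are then $o(1)$ apart in total variation, uniformly in $x\in\mathsf B$.

*Step 2: solving the reduced equation.* Write $W_t=\sqrt{2\kappa}(B_t-B_{t_0})$, and $\tilde W_t=W_t-W_{t_1}$ for $t\ge t_1$. Note that $\bar X^{(3)}=x_3+W^{(3)}$. Let $\mathcal E$ be the event that $|W^{(3)}|$, $|\tilde W^{(1)}|$ and $|\tilde W^{(2)}|$ stay below $N^{1/4}\sqrt\kappa$ until time $t_2$. Its probability tends to one. These three paths are independent of $(W^{(1)}_{t_1},W^{(2)}_{t_1})$, and from now on we condition on them, inside $\mathcal E$.

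By (9), for small $\kappa$ the $n$-th term of $\bar\beta$ acts only while $\tau-x_3\in(\frac1{n+1},\frac1n)$. The shears therefore act one at a time, within $(t_1,t_2)$, in the order $N+1,N,\dots,n_0$.

Consider the first two coordinates of $\bar X-\tilde W$. Let $y_{N+3}$ and $y_{N+2}$ be coordinates $\alpha(N+3)$ and $\alpha(N+2)$ at time $t_1$. Let $y_n$ be coordinate $\alpha(n)$ just after shear $n$. During that shear the other coordinate is constant, so
$$y_n=y_{n+2}+\frac{n^6|z_n|}{k_n}\sin(k_ny_{n+1}+\arg z_n),\qquad n=N+1,\dots,n_0,\tag{10}$$
where
$$z_n=\int_{t_1}^{t_2}R_n\big(t,x_3+W_t^{(3)}\big)\exp\big(\mathrm ik_n\tilde W_t^{(\alpha(n+1))}\big)\,dt.$$
The numbers $z_n$ do not depend on $y_{N+3}$ or $y_{N+2}$.

Let $n\le N$. Replacing the argument of $w_n$ by $\tau-x_3$ changes $z_n$ by $O(\kappa^{1/4}/T_N^2)$. Next replace the argument of $Q_n$ by $x_3$, and replace the two exponentials and the indicator by one. By (6) and (9), this costs $O(N^{-1/4})$. Thus $z_n=Q_n(x_3)+o(1)$ uniformly, and for small $\kappa$,
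$$1/2\le|z_n|\le2\qquad(n_0\le n\le N).$$
We need no information on $z_{N+1}$.

*Step 3: most trajectories avoid the critical points.* Put
$$c_n=\cos(k_ny_{n+1}+\arg z_n),\qquad\Xi=\prod_{n=n_0}^N\big(1-\chi(n^2c_n)\big).$$
Let $(x_1,x_2)$ be uniform on $[-r,r]^2$. Then $(y_{N+3},y_{N+2})$, taken modulo $2\pi$, has density at most $(2r)^{-2}$. Each $k_n$ is an integer, so each step of (10) is an area-preserving bijection of the torus. The density bound therefore persists, and
$$\mathbb P(\Xi<1)\le\sum_{n=n_0}^N\mathbb P(|c_n|<2n^{-2})\le\frac C{r^2n_0}.\tag{11}$$
Here $C$ is universal. We take $n_0$ large enough to make this at most $1/4$.

*Step 4: the remaining trajectories spread out.* Fix $x$ and $y_{N+2}$. The variable $y=y_{N+3}$ is Gaussian with variance $a\kappa$. Call its density $q$, and let primes denote derivatives in $y$.

We claim that on the support of $\Xi$, where every $|c_n|\ge n^{-2}$,
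$$|y_n'|\ge\tfrac14n^4|y_{n+1}'|,\qquad|y_n''|\le k_n|y_n'|^2\qquad(n_0\le n\le N).\tag{12}$$
We use downward induction, starting from $y'_{N+2}=0$, $y'_{N+1}=1$ and $y''_{N+2}=y''_{N+1}=0$. Differentiating (10) gives
$$y_n'=y_{n+2}'+n^6|z_n|c_n\,y_{n+1}'.$$
Since $|y'_{n+2}|\le|y'_{n+1}|$, the first bound follows. Differentiating again and using $n\ge80$,
$$|y_n''|\le(k_{n+2}+2n^6k_{n+1}+2n^6k_n)|y'_{n+1}|^2\le5n^7k_n|y'_{n+1}|^2\le k_n|y_n'|^2.$$
This proves (12).

Write $\Gamma(y)=y_{n_0}$ and $P_n=\prod_{l=n_0}^n(l^4/4)$. On the support of $\Xi$, (9) and (12) give
$$\frac{|\Xi'|}{|\Gamma'|}\le\|\chi'\|_\infty\sum_{n\ge n_0}\frac{n^2k_n}{P_n},\qquad\frac{|\Gamma''|}{|\Gamma'|^2}\le k_{n_0},\qquad\frac{\|q'\|_{L^1}}{|\Gamma'|}\le\frac{k_{N+2}}{\sqrt a\,P_N}.$$
As $P_n$ is a constant multiple of $(n!)^44^{-n}$, the three bounds have sum at most some $K$ independent of $\kappa$.

For an interval $\mathsf J$, let $H(s)$ be the length of $\mathsf J\cap(-\infty,s]$. Integration by parts yields
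$$\int\mathbf 1_{\mathsf J}(\Gamma)\,\Xi\,q\,dy=-\int H(\Gamma)\Big(\frac{\Xi\,q}{\Gamma'}\Big)'dy\le K|\mathsf J|.$$
Coordinate $\alpha(n_0)$ of $\bar X_{t_2}$ equals $\Gamma$ plus a quantity fixed by the conditioning. We now remove the conditioning and use Step 1. For every $x\in\mathsf B$ and every Borel set $\mathsf D$,
$$\mathbb P(X^\kappa_{t_2}\in\mathsf D\mid X^\kappa_{t_0}=x)\le K\operatorname{diam}(\mathsf D)+\epsilon_\kappa(x).\tag{13}$$
The error $\epsilon_\kappa$ does not depend on $\mathsf D$. By (11), its average over $\mathsf B$ is at most $1/4+o(1)$.

*Step 5: the spread survives until time one.* Let $\delta=1/(16KL)$. By (c) and the Cauchy–Lipschitz theorem, the closed set
$$\{\omega\in\mathbb W:\ \omega_{t_2}\in2\mathsf B,\ |\omega_1-\Psi(\omega_{t_2})|\ge\delta\}$$
is null for every $P\in\mathcal S$. By Lemma 1, its probability under the law of $X^\kappa$ tends to zero.

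Let $h_\kappa(x)=\mathbb E[X^\kappa_1\mid X^\kappa_{t_0}=x]$ and
$$\mathsf D_x=\{x'\in2\mathsf B:\ |\Psi(x')-h_\kappa(x)|\le2\delta\}.$$
By (8), $\operatorname{diam}(\mathsf D_x)\le1/(4K)$. Moreover, $p^\kappa_{t_0}\to\rho_*$ uniformly on $\mathsf B$. Step 1 and (13) now give
$$\mathbb P\big(X_{t_0}^\kappa\in\mathsf B,\ X^\kappa_{t_2}\in2\mathsf B\setminus\mathsf D_{X^\kappa_{t_0}}\big)\ge\tfrac12\rho_*(2r)^d-o(1).$$
On this event, outside a set of vanishing probability, $|X_1^\kappa-h_\kappa(X^\kappa_{t_0})|\ge\delta$. Conditioning on the whole path up to time $t_0$ can only reduce the mean conditional variance. By the Markov property,
$$\mathcal V_\kappa(\pi)\ge\mathbb E|X_1^\kappa-h_\kappa(X^\kappa_{t_0})|^2\ge\tfrac12\rho_*(2r)^d\delta^2-o(1).\qquad∎$$

### A.4 Proof of Theorem 2

We first build a smooth coupling of Gaussians whose flow is at rest in a small window.

**Lemma 4.** *For small $a>0$, there is a positive Schwartz density $c(x,y)$ on $\mathbb R^2$ with standard Gaussian marginals and $c(-x,-y)=c(x,y)$, which equals $M(v)=e^{-v^2}/(4\pi)$ on $\mathsf K=\{|m|\le a(1+|v|)\}$.*

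*Proof.* The independent coupling has density $G=e^{-m^2-v^2/4}/(2\pi)$. Put
$$E=\chi\Big(\frac m{2a\langle v\rangle}\Big)(G-M).$$
For small $a$, this is a nonnegative, centrally symmetric Schwartz function. The function $G-E$ is positive and equals $M$ on $\mathsf K$. It remains to restore the marginals using terms supported outside $\mathsf K$.

Write $E=E_1+E_2$ with $E_1=\chi(v)E$. Both parts have even marginals, so $\tilde E_2(x,y)=E_2(x,-y)$ has the same marginals as $E_2$. Its support lies in $\{|m|\ge1/2,\ |v|\le24a|m|\}$, which avoids $\mathsf K$.

The part $E_1$ is supported in $[-2,2]^2$ and has mass $\eta=O(a)$. Call its marginals $\ell_0$ and $\ell_1$. Let $\check b(x)=b(-x)$ and $\bar b=(b+\check b)/2$, and define
$$\tilde E_1=\ell_0\otimes\bar b+\bar b\otimes\ell_1-\tfrac\eta2\,(b\otimes b+\check b\otimes\check b).$$
It has the same marginals as $E_1$. Its support lies in $\{|m|\ge1/2,\ |v|\le6\}$, which avoids $\mathsf K$. Its negative part is $O(a)$ and is supported in $\pm[3,4]^2$, where $E=0$. So $c=G-E+\tilde E_1+\tilde E_2$ has the required properties. ∎

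The next lemma writes each wave in (7) as a velocity average, with bounded velocities and a loss of half a derivative.

**Lemma 5.** *For $n\ge6$ there is a smooth function $\varphi_n:\mathbb R^2\times\mathbb R^2\to\mathbb C$, vanishing for $|v|>5$, such that*
$$\mathcal A_t\varphi_n(y,z)=w_n(\tau-z)\,Q_n(z)\,e^{\mathrm ik_ny},\qquad\|\varphi_n\|_{C^l}\le C_l\,T_n^{-1}k_n^{l+1/2}\quad(l=0,1,2,\dots).$$

*Proof.* We drop the index $n$, and note that $kT\ge1$. For $\lambda\in\mathbb R$ and $v=(v_y,v_z)$, put
$$\xi=(k,\lambda),\qquad\theta=-v\cdot\xi,\qquad v_\parallel=\frac{v\cdot\xi}{|\xi|},\qquad v_\perp=\frac{v\cdot(-\lambda,k)}{|\xi|}.$$
Define
$$\varphi(y,z,v)=\int e^{\mathrm i(ky+\lambda z)}\,|\xi|\,\hat w(\theta)\,\hat Q(\lambda+\theta)\,b(v_\perp)\,d\lambda.$$
Where the integrand is nonzero, $|\lambda+\theta|\le k$ and $3\le v_\perp\le4$. Hence $|v_\parallel|\le\sqrt2$ and $|v|\le5$.

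Every derivative of $\hat Q$ is $O(k^{-1/2})$. Every derivative of $\hat w$ is $O((1+T|\theta|)^{-p})$, for each $p$. So any derivative of order $l$ of the integrand in $(y,z,v)$ is bounded by
$$C_l\,k^{-1/2}|\xi|^{l+1}(1+T|\theta|)^{-l-3}.$$
We split the support of the integrand into two parts.

- Suppose $|\theta|\le k/2$. Then $|\xi|\le2k$ and $|v_\parallel|\le1/2$, so $v_z=(\lambda v_\parallel+kv_\perp)/|\xi|\ge1$. Since $|d\theta/d\lambda|=v_z$, this part contributes at most $C_lk^{l+1/2}/T$.
- Suppose $|\theta|>k/2$. Then $|\xi|\le2k+|\theta|\le5|\theta|$. This part contributes at most $C_lk^{-1/2}T^{-l-3}\int|\xi|^{-2}d\lambda$, which is at most $C_lk^{l+1/2}/T$ because $kT\ge1$.

This proves the bounds and justifies Fubini's theorem. For fixed $\lambda$ we have $|\xi|\,dv=d\theta\,dv_\perp$. Therefore
$$\mathcal A_t\varphi(y,z)=\iint e^{\mathrm i(ky+\lambda z+\theta\tau)}\,\hat w(\theta)\,\hat Q(\lambda+\theta)\,d\theta\,d\lambda=w(\tau-z)\,Q(z)\,e^{\mathrm iky}.\qquad∎$$

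**The case $d\ge3$.** It suffices to treat $d=3$. For larger $d$, take the product with the independent Gaussian coupling in the other coordinates. The drift (2) then splits, and all the claimed properties are preserved.

Let $\pi^0$ have density $f^0=c^{\otimes3}$. Its velocity $u^0=j^0/\rho^0$ is smooth and odd in $x$. If $|\tau|\le a$ and $|x|_\infty\le a$, each pair $(x_l-\tau v_l,v_l)$ lies in $\mathsf K$. In this window, (1) gives $\rho^0=\rho_*:=(\int M)^3$ and $j^0=0$.

For $n\ge n_0$, write $\alpha=\alpha(n)$ and $\alpha'=\alpha(n+1)$, and set
$$\phi_n(m,v)=\frac{\rho_*n^6}{k_n^2}\,b(v_\alpha)\,\operatorname{Re}\varphi_n(m_{\alpha'},m_3,v_{\alpha'},v_3)\prod_{l=1}^3\chi(m_l/4),$$
$$g_n=\mathcal D\phi_n,\qquad\mathcal D=\partial_{m_{\alpha'}}\partial_{v_\alpha}-\partial_{m_\alpha}\partial_{v_{\alpha'}}.$$
The $g_n$ are supported in a fixed compact set. In each term of $\mathcal D\phi_n$, at most one derivative falls on $\varphi_n$. Lemma 5 gives $\|g_n\|_{C^l}\le Cn^8k_n^{l-1/2}$ for $l=0,1$. By interpolation,
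$$\|g_n\|_{C^s}+\sup_v\|g_n(\cdot,v)\|_{H^s}\le Cn^8k_n^{s-1/2}.$$
These bounds are summable for every $s<1/2$. Hence
$$f=f^0+\sum_{n\ge n_0}g_n$$
belongs to $C^s$ and satisfies the bound in H2($s$) for every $s<1/2$. It is positive when $n_0$ is large.

For a smooth compactly supported $\phi$, we have
$$\mathcal A_t\partial_{m_l}\phi=\partial_l\mathcal A_t\phi,\qquad\mathcal A_t\partial_{v_l}\phi=\tau\,\partial_l\mathcal A_t\phi.$$
It follows that $\mathcal A_t\mathcal D\phi=0$, and so $\rho_t=\rho^0_t$ for all $t$. Thus $f$ is the density of a coupling $\pi$ with properties 1–3.

Next, $v\mathcal D\phi=\mathcal D(v\phi)-e_\alpha\partial_{m_{\alpha'}}\phi+e_{\alpha'}\partial_{m_\alpha}\phi$. Consequently,
$$\mathcal A_t(vg_n)=-e_\alpha\,\partial_{\alpha'}\mathcal A_t\phi_n+e_{\alpha'}\,\partial_\alpha\mathcal A_t\phi_n.$$
If $t\in[0,1]$, $|x|_\infty\le1$ and $|v|_\infty\le5$, then $|x-\tau v|_\infty<4$, so the cutoffs in $\phi_n$ equal one. Lemma 5 then gives $\mathcal A_t(vg_n)=\rho_*U_n$. Therefore
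$$j=j^0+\rho_*U\qquad\text{on }[0,1]\times[-1,1]^3.$$

This proves condition (b) of Lemma 3. Condition (c) holds when $1/n_0<a/2$, since $U$ vanishes for $\tau-x_3\ge1/n_0$. Condition (a) holds because $f$ is a Schwartz function plus a bounded function of compact support. Lemma 3 gives (4).

**The case $d=2$.** With $\alpha$ and $\alpha'$ as above, set
$$g_n(m,v)=-n^6\,b'(v_\alpha)\operatorname{Im}\big[\hat w_n(-k_nv_{\alpha'})\,e^{\mathrm ik_nm_{\alpha'}}\big].$$
We have $\int b'=0$ and $\int s\,b'(s)\,ds=-1$. Fourier inversion therefore gives $\mathcal A_tg_n=0$ and $\mathcal A_t(vg_n)=U_n$. For a suitable constant $C$,
$$|g_n(m,v)|+k_n^{-1}|\nabla_mg_n(m,v)|\le M_n(v):=Cn^6\chi(v_\alpha/4)\,\langle k_nT_nv_{\alpha'}\rangle^{-20}.$$
Each $M_n$ is even, and $\int\langle v\rangle^4M_n\le Cn^8/k_n$. For large $n_0$, we can add a positive multiple of $\gamma_1$ to $\sum_{n\ge n_0}M_n$ to obtain an even probability density $\bar M$. Define
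$$f(m,v)=\rho_*\,\chi\Big(\frac{|m|}{2\langle v\rangle}\Big)\Big(\bar M(v)+\sum_{n\ge n_0}g_n(m,v)\Big)\ge0,$$
where $\rho_*$ normalizes the total mass.

The bound $\int\langle v\rangle^4\bar M<\infty$ gives H1 and condition (a). For $|x|\le1$ and $|\tau|\le1/2$, the cutoff equals one at $(x-\tau v,v)$ for every $v$. So $\rho=\rho_*$ and $j=\rho_*U$ there. Conditions (b) and (c) hold with $a=1/4$ and $u^0=0$, and (4) follows.

Finally, the term of $f$ containing $M_n+g_n$ has $H^s$ norm in $m$ at most $C\langle v\rangle k_n^sM_n(v)$. Its weighted norm in H2($s$) is therefore at most
$$Ck_n^s\Big(\int\langle v\rangle^8M_n^2\,dv\Big)^{1/2}\le Cn^7k_n^{s-1/2}.$$
This is summable for every $s<1/2$, and the Gaussian term is a Schwartz function. ∎

### A.5 Proof of Proposition 3

Since $\pi$ has no atoms, two independent segments are almost surely distinct, so they meet at most once. Hence $\rho_t$ has no atoms except for countably many $t$. At every other $t\in(0,1)$, the quantity $\eta_\kappa(t)=\sigma_t\|p^\kappa_t\|_\infty$ tends to zero. It is always at most one.

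Let $F^\kappa_t$ be the distribution function of $p_t^\kappa$. The variable $\mathsf U_t=F_t^\kappa(X_t^\kappa)$ is uniform on $(0,1)$. The Fokker–Planck equation gives $\partial_tF^\kappa+\beta^\kappa p^\kappa=\kappa\,\partial_xp^\kappa$, so by Itô's formula,
$$d\mathsf U_t=2\kappa\,\partial_xp_t^\kappa(X^\kappa_t)\,dt+\sqrt{2\kappa}\,p_t^\kappa(X^\kappa_t)\,dB_t.$$
We have $\|\partial_xp^\kappa_t\|_{L^1}\le1/\sigma_t$. For $0<s<t<1$, dominated convergence gives
$$\mathbb E|\mathsf U_t-\mathsf U_s|\le\int_s^t\frac{\eta_\kappa(r)}{r(1-r)}\,dr+\Big(\int_s^t\frac{\eta_\kappa(r)^2}{r(1-r)}\,dr\Big)^{1/2}\to0.$$
Moreover, $(F_t^\kappa)^{-1}\to F_t^{-1}$ in $L^2(0,1)$, and $F_t^{-1}$ is continuous almost everywhere. So the finite-dimensional distributions of $X^\kappa$ at interior times converge to those of the quantile process. Tightness from Lemma 1, and the continuity of $t\mapsto F_t^{-1}$ in $L^2(0,1)$, complete the proof. ∎
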